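# MINIMAX RATES IN THE SINGLE-INDEX MODEL FOR HYPERUNIFORM SPATIAL POINT PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how fast the coefficients of a single-index intensity model can be estimated when the point pattern fluctuates less than a Poisson process. The window is planar with area $N$, and the unknown link has Hölder smoothness $r>1$. The covariates are bounded, constant on pixels, and form a mixing Markov field with smooth positive conditional densities. Given the covariates, variances of linear statistics are dominated by a structure factor $L\min(1,|\omega|^\alpha)$, with $L$ a sufficiently large constant. The minimax rate is then $N^{-1/2}$ for $\alpha<2$, $(N\log N)^{-1/2}$ for $\alpha=2$, and $N^{-\alpha(2r+1)/(2\alpha+8r)}$ for $\alpha>2$. The lower bound already holds for independent pixels with a known law. The matching estimator uses $\alpha$, $r$ and the constants of the model, but not the pair correlation function or the covariate law. We also construct, for every $\alpha$, such point processes with any prescribed pixelwise intensity that is bounded above and below.

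**Key words and phrases:** Hyperuniformity, minimax lower bound, random quadrature, single-index model, spatial point processes.

## 1. Introduction

A basic task in spatial statistics is to relate the intensity of a point process $X$ to a $p$-dimensional covariate field $Z$. Fang and Loh (2017) proposed the single-index model
$$\lambda(s)=\rho(Z(s)^{\mathrm T}\beta_0),\qquad \|\beta_0\|=1, \tag{1.1}$$
where the link $\rho$ is unknown. They estimated $\beta_0$ by a profile Poisson likelihood and gave a normal limit at the rate $N^{-1/2}$, with $N$ the area of the window. Their Section 3.4 argues that this estimator is efficient for Poisson data. It also states that, for other processes, the variance of the score changes by a matrix $D_n\ge0$. This makes the Poisson process look like the most favorable case.

Later work stays at the same rate. Guan, Jalilian and Waagepetersen (2015) found the optimal first-order estimating function for parametric intensities. Lin et al. (2024) obtained the efficiency bound for semiparametric Poisson models, and root-$N$ normality for non-Poisson data. Minimax bounds for the intensity function itself, such as those of Yara and Terada (2026), concern Poisson data.

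Many regular patterns, however, have much smaller large-scale fluctuations than a Poisson process. They are called hyperuniform (Torquato and Stillinger (2003)). In the stationary case their structure factor vanishes at the origin, typically like $|\omega|^\alpha$. For example, $\alpha=2$ for the Ginibre process and $\alpha=4$ for the zeros of the planar Gaussian analytic function; see Lachièze-Rey (2025). Statistical work has focused on testing this property and estimating $\alpha$ (Mastrilli, Błaszczyszyn and Lavancier (2024); Björklund (2026)).

Write $X(\phi)=\sum_{s\in X}\phi(s)$, and let $\widehat\phi$ be the unitary Fourier transform. We use the inhomogeneous version
$$\operatorname{Var}\{X(\phi)\mid Z\}\le L\,\mathcal E_\alpha(\phi),\qquad \mathcal E_\alpha(\phi)=\int_{\mathbb R^2}\min(1,|\omega|^\alpha)\,|\widehat\phi(\omega)|^2d\omega . \tag{1.2}$$

In this paper, we find the minimax rate for $\beta_0$ under (1.1) and (1.2). For links of smoothness $r>1$, the pixel covariates of Section 3.1, and $L$ large enough, it is
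$$\delta_n=\begin{cases}N^{-1/2},&0\le\alpha<2,\\ (N\log N)^{-1/2},&\alpha=2,\\ N^{-\alpha(2r+1)/(2\alpha+8r)},&\alpha>2.\end{cases} \tag{1.3}$$
Thus the root-$N$ rate can be improved exactly when $\alpha\ge2$. For $\alpha=4$ and $r=2$ the optimal rate is $N^{-5/6}$. When $\alpha>2$, the rate for the finite-dimensional parameter depends on the smoothness of the nuisance function, however large $r$ is. We know of no earlier minimax result for covariate effects under hyperuniformity.

The exponent has a simple heuristic explanation. Divide the window into $K$ squares and compute one smooth, normalized linear statistic on each. The covariates make these statistics vary by order one, while their noise has size $(K/N)^{\alpha/4}$. Together they carry information $K(N/K)^{\alpha/2}$, which favors small $K$ when $\alpha>2$. But $K$ statistics determine the link only to accuracy $K^{-r}$, and the remainder acts as further noise. Equating the two noise levels gives the last line of (1.3).

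Weighting frequencies by the inverse error spectrum is classical in time series regression; see Robinson and Hidalgo (1997). Antipersistent errors can improve fixed-design smoothing (Caron, Dedecker and Michel (2020)), although Kulik and Lorek (2011) found no such gain for kernel estimators with random design. A lower bound here needs two more ingredients. The unknown link must conceal a change of $\beta_0$ at all coarse spatial scales simultaneously. The alternatives must also be actual point processes satisfying (1.1) exactly.

Section 2 defines the estimator. Section 3 proves the lower and upper bounds and revisits the inequality $D_n\ge0$. Section 4 constructs the point processes, and Section 5 discusses limitations. The lemmas are in the Appendix.

## 2. Method

Let $W_n=[0,n)^2$, with $n$ a power of two, and $N=n^2$. On the pixel $i+[0,1)^2$, $i\in\mathbb Z^2$, the covariate equals $Z_i$, which lies in the unit ball $\mathbb B\subset\mathbb R^p$. The field is Markov with a finite neighborhood $\partial\subset\mathbb Z^2\setminus\{0\}$, which may be taken empty for independent pixels. Functions constant on the pixels of $W_n$ are identified with vectors in $\mathbb R^N$. Put
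$$\Theta=\{b:\|b\|=1,\ b_1\ge1/2\},\qquad d=1+p|\partial|,\qquad \ell=\lceil d/2\rceil .$$
Throughout, $c$ and $C$ are positive constants that do not depend on $n$.

There are $K_j=N4^{-j}$ dyadic squares of side $2^j$ in $W_n$. For a fixed $j_1\ge1$, let
$$J=\Big\lfloor\frac{2r\log_2N}{\max(\alpha,2)+4r}\Big\rfloor,\qquad K=K_J,\qquad I_n=\sum_{j=j_1}^J2^{j\alpha}K_j .$$
Summing the geometric series gives, for large $n$,
$$I_n\asymp\delta_n^{-2},\qquad 2^{J\alpha}\le CK^{2r},\qquad K^{2r+1}\le CI_n,\qquad N^c\le K\le N^{1-c}. \tag{2.1}$$

Take a smooth $\varphi_0$ with compact support in $(0,1/2)^2$. Let $\varphi(s)=\varphi_0(s)-\varphi_0(s-(1/2,0))$, normalized so that $\int\varphi^2=1$. The functions $\varphi_{jk}(s)=2^{-j}\varphi(2^{-j}s-k)$, one for each dyadic square, give the data vectors $Y_j=\{X(\varphi_{jk})\}_k$. Let $\Phi_j$ be the $K_j\times N$ matrix of their integrals over pixels, so that $E(Y_j\mid Z)=\Phi_j\lambda$.

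Following the coding device of Besag (1974), fix a sublattice $\mathcal C=2^{j_0}\mathbb Z^2$ disjoint from $\partial$. Let $\Phi_j^\circ$ be $\Phi_j$ with the columns outside $\mathcal C$ set to zero. For $j>j_0$, the rows of either matrix have disjoint supports, zero sums and norms at most one. The rows of $\Phi_j^\circ$ have a common squared norm $\gamma_j$, and $\gamma_j\to4^{-j_0}$ by Riemann approximation. Fix $j_1>j_0$ so that $\gamma_j\ge4^{-j_0}/2$ for $j\ge j_1$.

We remove the nuisance functions by projection, as in Donald and Newey (1994). For a small $\epsilon>0$, we use two spaces of piecewise polynomials:

- $\mathcal S_j$ has degree at most $r$ on $\lceil\epsilon K_j\rceil$ equal subintervals of $[-1,1]$.
- $\mathcal S_j'$ has degree at most $\ell$ on a regular grid of $\lceil(\epsilon K_j)^{1/d}\rceil^d$ boxes in $[0,\pi]\times[-1,1]^{d-1}$.

For $b\in\Theta$, let $P_j(b)$ be the orthogonal projection of $\mathbb R^{K_j}$ onto the orthogonal complement of all the vectors
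$$\Phi_j\{S(Z_i^{\mathrm T}b)\}_i,\quad S\in\mathcal S_j,\qquad\quad \Phi_j^\circ\{S'(\arccos Z_i^{\mathrm T}b,\,Z_{i+\partial})\}_i,\quad S'\in\mathcal S_j' .$$
For a monomial $h$ on $\mathbb R^p$, identified with the vector $\{h(Z_i)\}_i$, define
$$T_h(b)=\frac1{I_n}\sum_{j=j_1}^J2^{j\alpha}(\Phi_j^\circ h)^{\mathrm T}P_j(b)Y_j,\qquad T(b)=\max_{\deg h\le d_0}|T_h(b)|. \tag{2.2}$$

We minimize $T$ on successively finer grids, a form of Le Cam's discretization. Let $\Theta_t$ be a maximal $\eta2^{-t}$-separated subset of $\Theta$. Starting from any $b^{(0)}\in\Theta$, set
$$b^{(t)}=\operatorname*{argmin}\{T(b):b\in\Theta_t,\ \|b-b^{(t-1)}\|\le5\cdot2^{-t}\},\qquad \widehat\beta_n=b^{(t_n)}, \tag{2.3}$$
where $t_n=\lceil\log_2(1/\delta_n)\rceil$. The constants $d_0$, $\epsilon$ and $\eta$ are chosen, in that order, in the proofs.

## 3. Theoretical Results

### 3.1. Assumptions

Fix $p\ge2$, $r>1$, $\alpha\ge0$, $\partial$ and $L\ge1$. Let $\mathcal M_n$ be the set of models satisfying the following conditions.

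**A1.** The index $\beta_0$ lies in $\Theta$. The link $\rho:[-1,1]\to[1/L,L]$ has Hölder norm $\|\rho\|_{C^r}\le L$, and $\max_{|u|\le1/2}|\rho'(u)|\ge1/L$.

**A2.** The field $(Z_i)$ is stationary. Given all other pixels, $Z_i$ has density $f(\cdot\mid Z_{i+\partial})$ on $\mathbb B$, where $f$ extends to $\mathbb R^{p(1+|\partial|)}$ with $f\ge1/L$ and $\|f\|_{C^\ell}\le L$. The strong mixing coefficients between $(Z_0,Z_\partial)$ and $(Z_i,Z_{i+\partial})$ have sum at most $L$ over $i\in\mathbb Z^2$.

**A3.** Given $Z$, the process $X$ is simple and has intensity (1.1) on $W_n$. It satisfies (1.2) for all smooth $\phi$ with compact support in the interior of $W_n$.

**Remark 1.** Let $g$ be the pair correlation function given $Z$. Up to the value of $L$, (1.2) holds with $\alpha=0$ if $\sup_s\int|g(s,t)-1|dt\le C$, and in particular for Poisson processes. It holds with $\alpha=2$ for a process on the plane with perfect screening, $\int\lambda(t)\{g(s,t)-1\}dt=-1$, provided that $|g(s,t)-1|\le G(s-t)$ with $\int(1+|s|^2)G(s)ds<\infty$. Indeed, the variance is then $\frac12\iint\{\phi(s)-\phi(t)\}^2\lambda(s)\lambda(t)\{1-g(s,t)\}\,ds\,dt$, and Plancherel's identity applies. Theorem 3 supplies examples for every $\alpha$.

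**Remark 2.** A3 involves only two moments of $X$. It requires no mixing, and the dependence structure of $X$ may itself depend on $Z$.

**Remark 3.** Restriction to a smaller square preserves A1–A3. Theorems 1 and 2 therefore extend from powers of two to all integers $n$.

### 3.2. Lower bound

**Theorem 1.** *There is $L_0=L_0(\alpha,r)$ with the following property. Let $L\ge L_0$, and fix any covariate law satisfying A2 under which the pixels are independent. Then, for some $c>0$,*
$$\liminf_{n\to\infty}\ \inf_{\widetilde\beta}\ \sup\ Pr\{\|\widetilde\beta-\beta_0\|\ge c\,\delta_n\}\ge\frac14 .$$
*The infimum is over all estimators based on $(X,Z)$, and the supremum is over the models in $\mathcal M_n$ with this covariate law. The bound remains true if these models are required to have $g\le L_0$ and $\sup_s\int_{W_n}|g(s,t)-1|dt\le L_0$.*

**Proof.** The classes shrink as $\alpha$ increases, so the case $\alpha=0$ follows from $\alpha=1$. Let $\alpha>0$ and fix an integer $m\ge2$ with $2m>\alpha$. Let $\mathcal P_m$ be the polynomials on $\mathbb R^2$ of degree less than $m$, and $q=\dim\mathcal P_m$. All coordinates of the auxiliary vectors $\zeta_j$ and $\theta$ below are independent of each other and of $Z$, with density $\varpi(u)=\frac{15}{16}(1-u^2)^2$ on $[-1,1]$.

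*Step 1: a noise field.* We use a discrete form of the bases of Alpert (1993). Let $\mathcal V_j\subset\mathbb R^N$ consist of the arrays that agree, on each dyadic square of side $2^j$, with a member of $\mathcal P_m$ evaluated at the pixel index. Thus $\mathcal V_0=\mathbb R^N$.

For $1\le j\le J$, let the rows of $O_j$ be an orthonormal basis of $\mathcal V_{j-1}\ominus\mathcal V_j$, each supported on one dyadic square of side $2^j$. Let the rows of $O_*$ be such a basis of $\mathcal V_J$, with squares of side $2^J$. Each square carries at most $4q$ rows, and $O_*$ has $qK$ rows for large $n$. By equivalence of norms on $\mathcal P_m$, the entries of $O_j$ are bounded by $C2^{-j}$, and those of $O_*$ by $C2^{-J}$. Put
$$\xi=\sum_{j=1}^J\sigma_jO_j^{\mathrm T}\zeta_j,\qquad \sigma_j=c_02^{-j\alpha/2}.$$
For small $c_0$, we have $E\xi=0$ and $|\xi_i|\le1/4$.

Let $\bar\phi$ be the vector of pixel integrals of $\phi$. The map $\phi\mapsto\bar\phi$ is an $L^2$ contraction, and it sends functions that are in $\mathcal P_m$ on each square of side $2^j$ into $\mathcal V_j$. Since $O_j$ annihilates $\mathcal V_j$, Lemma A.1 gives
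$$\operatorname{Var}\int\phi\,\xi\le\sum_j\sigma_j^2\|O_j\bar\phi\|^2\le C\int\sum_{j\ge1}2^{-j\alpha}\min(1,|2^j\omega|^{2m})|\widehat\phi|^2d\omega\le C\mathcal E_\alpha(\phi). \tag{3.1}$$
The last step uses $0<\alpha<2m$.

*Step 2: the models.* Let $M=4qK$ and $\tau=c_0M^{-r}$. Fix a smooth $\psi\not\equiv0$ with compact support in $(0,1)$, and put
$$\psi_l(u)=\psi(2Mu-l+1),\qquad F_\theta(u)=\frac u8+\tau\sum_{l=1}^M\theta_l\psi_l(u).$$
For small $c_0$, the second term of $F_\theta$ has $C^r$ norm at most $1/16$. Let $\beta^{(0)}=(1,0,\dots,0)^{\mathrm T}$, and take $\beta^{(1)}\in\Theta$ at distance $\Delta=c_*\delta_n$ from it, where $c_*\le1$. For $a=0,1$, the link
$$\rho_{a,\theta}(u)=1+F_\theta(u)-E_ZF_\theta(Z_0^{\mathrm T}\beta^{(a)})$$
takes values in $[1/2,3/2]$ and has derivative at least $1/16$. So A1 holds for large $L_0$.

Given $Z$ and $\xi$, draw $X$ from the law $\mathcal K_{\Lambda_a}$ of Theorem 3, where
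$$\Lambda_{a,i}=\rho_{a,\theta}(Z_i^{\mathrm T}\beta^{(a)})+\xi_i\in[1/4,4].$$
For fixed $(a,\theta)$, the intensity of $X$ given $Z$ is exactly (1.1). The conditional variance formula, Theorem 3 and (3.1) give (1.2) with a constant depending only on $\alpha$ and $r$.

The pair correlation function is bounded. Beyond a fixed distance it satisfies $\lambda(s)\lambda(t)\{g(s,t)-1\}=\operatorname{Cov}\{\xi(s),\xi(t)\}$, and the absolute integral of this covariance over $t$ is at most $C\sum_j\sigma_j^2\le C$. Every $(a,\theta)$ therefore gives an admissible model.

*Step 3: concealing the change of index.* Now let $\theta$ be random. Given $Z$, each $\Lambda_a$ is affine in $(\theta,\zeta)$, with linear part
$$(\theta,\zeta)\mapsto\tau\Psi_a\theta+\sum_j\sigma_jO_j^{\mathrm T}\zeta_j .$$
Here $\Psi_a$ is the $N\times M$ matrix of the centered variables $\psi_l(Z_i^{\mathrm T}\beta^{(a)})$.

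The difference $y=\Lambda_1-\Lambda_0$ is affine in $\theta$ and does not involve $\zeta$. For fixed $\theta$, its entries are independent, centered and bounded by $C\Delta$. Hence
$$E\|O_jy\|^2\le CK_j\Delta^2,\qquad E\|O_*y\|^2\le CK\Delta^2. \tag{3.2}$$

Write $\Psi_t=(1-t)\Psi_0+t\Psi_1$ and $A_t=O_*\Psi_t$. By Lemma A.3, there is an event depending only on $Z$, with probability tending to one, on which
$$A_tA_t^{\mathrm T}\ge c\,\mathrm{Id},\qquad \|O_j\Psi_t\|^2\le CK_j/K\qquad(0\le t\le1,\ 1\le j\le J). \tag{3.3}$$
On this event, define $v_t=(v_t^\theta,v_t^1,\dots,v_t^J)$ by
$$v_t^\theta=\tau^{-1}A_t^{\mathrm T}(A_tA_t^{\mathrm T})^{-1}O_*y,\qquad v_t^j=\sigma_j^{-1}O_j(y-\tau\Psi_tv_t^\theta).$$
Since $O_*(y-\tau\Psi_tv^\theta_t)=0$, we have
$$\tau\Psi_tv_t^\theta+\sum_j\sigma_jO_j^{\mathrm T}v_t^j=y .$$
Thus the link accounts for the coarse part of $y$, and the noise for the rest. By (3.3),
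$$\sup_t\|v_t\|^2\le CK^{2r}\|O_*y\|^2+C\sum_{j=1}^J2^{j\alpha}\Big(\|O_jy\|^2+\frac{K_j}K\|O_*y\|^2\Big).$$
By (3.2) and (2.1), the expectation of the right side is at most $C\Delta^2I_n\le Cc_*^2$.

Apply Lemma A.2 given $Z$, and then Jensen's inequality. The total variation distance between the laws of $(Z,\Lambda_0)$ and $(Z,\Lambda_1)$ is at most $Cc_*+o(1)$. Both hypotheses generate $X$ through the same kernel $\mathcal K$, so the same bound holds for $(Z,X)$.

Choose $c_*$ so that this bound is eventually below $1/2$. For any estimator, the probabilities of $\|\widetilde\beta-\beta^{(a)}\|\ge\Delta/2$ under the two mixtures then sum to at least $1/2$. Hence some $(a,\theta)$ has error probability at least $1/4$. ∎

### 3.3. Attainment

**Theorem 2.** *For suitable $d_0$, $\epsilon$ and $\eta$, depending only on $(p,r,\alpha,\partial,L)$, the estimator (2.3) satisfies*
$$\limsup_{n\to\infty}\ \sup_{\mathcal M_n}\ Pr\{\|\widehat\beta_n-\beta_0\|>A\delta_n\}\le C/A\qquad\text{for all }A\ge6 .$$

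**Proof.** Lemma A.5 gives constants $c_1,C_1$ and variables $e(b)\ge0$ such that
$$c_1\|b-\beta_0\|-e(b)\le T(b)\le C_1\|b-\beta_0\|+e(b),\qquad Ee(b)\le C(\delta_n+K^{-1/2}\|b-\beta_0\|). \tag{3.4}$$
Take $\eta=\min\{1,c_1/(C_1+2)\}$. Let $E_t$ be the event that $e(b)\le\eta2^{-t}$ for all $b\in\Theta_t$ within $9\cdot2^{-t}$ of $\beta_0$. These points are nonrandom and bounded in number, so $Pr(E_t^c)\le C(2^t\delta_n+K^{-1/2})$.

Suppose that $\|b^{(t-1)}-\beta_0\|\le4\cdot2^{-t}$, as is the case for $t=1$. Then all candidates at step $t$ lie within $9\cdot2^{-t}$ of $\beta_0$, and one lies within $\eta2^{-t}$. On $E_t$, comparison with that candidate gives
$$c_1\|b^{(t)}-\beta_0\|\le(C_1+2)\eta2^{-t}\le c_12^{-t}.$$
By induction, $\|b^{(t)}-\beta_0\|\le2^{-t}$ on $E_1\cap\dots\cap E_t$. The later steps move the estimate by at most $5\cdot2^{-t}$ in total.

Take the least $t\ge1$ with $6\cdot2^{-t}\le A\delta_n$, so that $t\le t_n$. The error then exceeds $A\delta_n$ with probability at most $C(2^t\delta_n+t_nK^{-1/2})\le C/A+o(1)$. ∎

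For large $L$, A2 admits independent uniform pixels. Theorems 1 and 2 then show that (1.3) is the minimax rate over $\mathcal M_n$.

### 3.4. Efficiency

Let $w_i=\rho'(Z_i^{\mathrm T}\beta_0)\{Z_i-E(Z_i\mid Z_i^{\mathrm T}\beta_0)\}/\lambda_i$. Up to their reparameterization of the sphere, the matrices of Fang and Loh (2017) are
$$V_n=\frac1N\sum_i\lambda_iw_iw_i^{\mathrm T},\qquad \Sigma_n=\frac1N\operatorname{Var}\{X(w)\mid Z\},\qquad D_n=\Sigma_n-V_n .$$

The inequality $D_n\ge0$ needs an extra hypothesis, such as positive definiteness of $g-1$. To see this, let $\rho<1$. Given $Z$, place one uniform point in pixel $i$ with probability $\lambda_i$, and none otherwise, independently over pixels. Then (1.1) holds, and $D_n=-N^{-1}\sum_i\lambda_i^2w_iw_i^{\mathrm T}$.

On the other hand, no value of $\alpha$ forces the Poisson score to have variance of smaller order. Take the model $a=0$, $\theta=0$ from the proof of Theorem 1, and a fixed $j$ with $\mathcal V_{j-1}\ne\mathcal V_j$. Then $O_j$ has at least $K_j$ rows, and
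$$N\Sigma_n\ge\operatorname{Var}\Big(\sum_iw_i\xi_i\,\Big|\,Z\Big)\ge c\,(O_jw)^{\mathrm T}(O_jw).$$
The $w_i$ are independent and centered, so $E\Sigma_n\ge c\,E(w_0w_0^{\mathrm T})$. The gain in Theorem 2 comes from smoothing over space before using the covariates.

Finally, the exponential link satisfies A1 for every $r$, with a suitable $L$. For $\alpha>2$, Theorem 2 therefore attains every exponent below $\alpha/4$ for that link. The exponent in (1.3) is strictly below $\alpha/4$, so knowing only that $\rho\in C^r$ costs a power of $N$.

## 4. Construction of the Point Processes

Stationary processes with large $\alpha$ have been built by placing equal-weight quadratures in cells of equal volume (Gabrielli, Joyce and Torquato (2008); Lotz and Klatt (2026)). We need a prescribed nonconstant intensity, so the quadrature must also be exactly unbiased, in the spirit of Haber (1969). We correct the moments of each cell with points placed in the next cell, and deduct their intensity from that cell.

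**Theorem 3.** *For $\alpha\ge0$ and $\kappa\ge1$ there is $C=C(\alpha,\kappa)$ with the following property. For every pixelwise constant $\Lambda:W_n\to[1/\kappa,\kappa]$, there is a simple point process with intensity $\Lambda$ such that*
$$\operatorname{Var}X(\phi)\le C\mathcal E_\alpha(\phi)$$
*for all $\phi$ as in A3. Its pair correlation function is at most $C$, its restrictions to sets more than $C$ apart are independent, and its law $\mathcal K_\Lambda$ is measurable in $\Lambda$.*

**Proof.** Fix an integer $m\ge2$ with $2m>\alpha$. Let $\Pi(y)\in\mathbb R^{q-1}$ list the nonconstant monomials in $\mathcal P_m$, and put $q'=3(q-1)$.

*Step 1: correcting sets.* We claim that there are $v\in\mathbb R^{q-1}$ and $\eta_0>0$ such that, for each $\|e\|\le\eta_0$, one can draw $y_1,\dots,y_{q'}\in(0,1)^2$ with
$$F(y):=\sum_a\Pi(y_a)=v+e, \tag{4.1}$$
and with every pair $(y_a,y_b)$, $a\ne b$, having a joint density at most $C$.

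The ranges of the Jacobians of $\Pi$ on $(0,1)^2$ span $\mathbb R^{q-1}$, since otherwise a nonconstant polynomial would have zero gradient. Choose $q-1$ points whose ranges span, and list each three times. Call this configuration $y^0$, and put $v=F(y^0)$. The derivative $DF(y^0)$ is onto, and stays onto when any two points are held fixed.

The implicit function theorem gives a local diffeomorphism $(e,t)\mapsto y(e,t)$ satisfying (4.1), with $y(0,0)=y^0$. The range of $\partial_ty(0,0)$ is $\ker DF(y^0)$. This kernel projects onto the four coordinates of any pair of points, because the other points can offset any displacement of the pair.

Hence $t\mapsto(y_a,y_b)$ can be completed, using coordinates of $t$, to a map with invertible Jacobian at $(0,0)$. For all small $e$, this map is injective near $t=0$ and its Jacobian determinant is bounded away from zero. Taking $t$ uniform on a small cube proves the claim.

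*Step 2: cells.* Let $S$ be a large integer. Put $H=\lceil C_2S/\eta_0\rceil$ and $Q=S^2+Hq'\le2S^2$, where $C_2=C_2(\kappa,m)$ is specified below. Extend $\Lambda$ by one outside $W_n$.

Cut each row of pixels into consecutive rectangles $B_0,B_1,\dots$ of height one and $\Lambda$-mass $Q$, with $B_0$ immediately to the left of $W_n$. Their widths lie in $[Q/\kappa,Q\kappa]$. Let $\mathcal A_k$ map $B_k$ onto the unit square by translation and horizontal scaling. In these coordinates the density of $\Lambda$ lies in $[Q/\kappa^2,Q\kappa^2]$.

We recursively define nonrandom functions $\nu_k$ on $B_k$ with
$$\Lambda/2\le\nu_k\le\Lambda,\qquad \int\nu_k=S^2, \tag{4.2}$$
starting from $\nu_0=S^2\Lambda/Q$. Given $\nu_k$, cut $B_k$ into $S$ vertical slabs of $\nu_k$-mass $S$, and cut each slab horizontally into $S$ pieces of mass one. Draw one point from each piece, independently, with density $\nu_k$.

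By (4.2), the images of the pieces under $\mathcal A_{k+1}$ have diameter at most $C(\kappa)/S$. They lie in $[-\kappa^2,0]\times[0,1]$. Summing over the $S^2$ sampled points $x$, the error
$$e_k=\int\Pi(\mathcal A_{k+1}s)\nu_k(s)ds-\sum_x\Pi(\mathcal A_{k+1}x)$$
therefore has norm at most $C_2S$. This defines $C_2$.

Given these points, draw $H$ independent correcting sets with $e=e_k/H$, and map them into $B_{k+1}$ by $\mathcal A_{k+1}^{-1}$. Let $\nu'_{k+1}$ be their total unconditional intensity. In unit-square coordinates it is at most $CHq'=O(S)$, whereas $\Lambda$ is at least $S^2/\kappa^2$. Fix $S=S(\kappa,m)$ so large that $\nu'_{k+1}\le\Lambda/2$. Then $\nu_{k+1}=\Lambda-\nu_{k+1}'$ satisfies (4.2).

*Step 3: properties.* Let $X_k$ consist of the $S^2$ sampled points in $B_k$ and their correcting points in $B_{k+1}$. Draw these groups independently over $k$ and over rows, and let $X$ be their union restricted to $W_n$. Each step is measurable in $\Lambda$. On $B_k$, $k\ge1$, the intensity is $\nu_k+\nu_k'=\Lambda$.

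Any two of the constructed points have a bounded joint density, and the groups have bounded size and diameter. This gives simplicity, the bound on the pair correlation function, and the finite range of dependence.

Each group has $Q$ points. By (4.1), $X_k(\Pi\circ\mathcal A_{k+1})$ is nonrandom, and so is $X_k(P)$ for every $P\in\mathcal P_m$. Hence
$$\operatorname{Var}X_k(\phi)\le E\{X_k(\phi-P)\}^2\le Q\,EX_k\{(\phi-P)^2\}\le Q\kappa\int_{B_k\cup B_{k+1}}(\phi-P)^2 .$$
Minimize over $P$, sum over the independent groups, and apply Lemma A.1 with $h=1$. This gives $\operatorname{Var}X(\phi)\le C\mathcal E_{2m}(\phi)\le C\mathcal E_\alpha(\phi)$. ∎

## 5. Discussion

The results have three limitations. First, the covariates are constant on pixels. For continuously varying fields, spatial averaging can damp rapid oscillations of the link, and the exponent for $\alpha>2$ may differ. Second, the class of point processes is defined by two moments. The least favorable processes have uniformly integrable correlations in the sense of Theorem 1, but we have not shown that they are strongly mixing. Third, the estimator is not adaptive to $\alpha$ or $r$, and we give no limit distribution. A limit distribution would require assumptions beyond (1.2).

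## Appendix

Here $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_F$ is the Frobenius norm.

### A.1. Lemmas for Theorems 1 and 3

**Lemma A.1.** *Let the rectangles $R_k$ have sides in $[h/C_0,C_0h]$, and let almost every point lie in at most two of them. Then*
$$\sum_k\inf_{P\in\mathcal P_m}\int_{R_k}(\phi-P)^2\le C(m,C_0)\int\min(1,|h\omega|^{2m})|\widehat\phi|^2d\omega .$$

**Proof.** Write $\phi=\phi_1+\phi_2$, with $\widehat\phi_1=\widehat\phi\,1\{|\omega|\le1/h\}$. The inequality of Bramble and Hilbert (1970) gives $\inf_P\int_{R_k}(\phi_1-P)^2\le Ch^{2m}\int_{R_k}\|\nabla^m\phi_1\|^2$. Approximate $\phi_2$ by zero, sum over $k$, and use Plancherel's identity. ∎

**Lemma A.2.** *Let $x$ have independent coordinates with density $\varpi$. Let $\Lambda_0,\Lambda_1$ be affine maps, and let $G_t$ be the linear part of $\Lambda_t=(1-t)\Lambda_0+t\Lambda_1$. Suppose that $v_t(x)$ is affine in $x$, continuous in $t$, and satisfies $G_tv_t(x)=\Lambda_1(x)-\Lambda_0(x)$. Then the total variation distance between the laws of $\Lambda_0(x)$ and $\Lambda_1(x)$ is at most $C\sup_t(E\|v_t(x)\|^2)^{1/2}$, with $C$ universal.*

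**Proof.** Write $v_t(x)=a+Bx$ and $\chi=\varpi'/\varpi$. Then $E\chi(x_k)=0$, $Ex_k\chi(x_k)=-1$ and $E\chi(x_k)^2=10$. Let $F$ be smooth and compactly supported, with $|F|\le1$. Since $\varpi(\pm1)=0$, integration by parts gives
$$\frac d{dt}EF(\Lambda_t(x))=E\{v_t^{\mathrm T}\nabla(F\circ\Lambda_t)\}=-E\{F(\Lambda_t(x))\,U\},$$
where
$$U=\sum_ka_k\chi(x_k)+\sum_kB_{kk}\{1+x_k\chi(x_k)\}+\sum_{k\ne l}B_{kl}x_l\chi(x_k).$$
Within each sum, terms with different sets of indices are orthogonal. Hence $EU^2\le C(\|a\|^2+\|B\|_F^2)$, while $E\|v_t\|^2=\|a\|^2+\|B\|_F^2/7$. Integrate over $t$ and take the supremum over $F$. ∎

The next lemma uses two published results. The first was applied to sparse embeddings in a similar way by Chenakkod et al. (2024).

(i) *Spectrum universality* (Brailovskaya and van Handel (2024, Sec. 2.2.1)). Let $H=H_0+\sum_iH_i$ be a symmetric $k\times k$ matrix, with $H_0$ nonrandom and the $H_i$ independent, symmetric, centered and of norm at most $R$. Put
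$$\sigma^2=\|E(H-H_0)^2\|,\qquad \sigma_*^2=\sup_{\|v\|=\|w\|=1}E|\langle v,(H-H_0)w\rangle|^2 .$$
Let $H'$ be Gaussian with the same mean and entry covariances. With probability at least $1-ke^{-u}$, the Hausdorff distance between the spectra of $H$ and $H'$ is at most $C(\sigma_*u^{1/2}+R^{1/3}\sigma^{2/3}u^{2/3}+Ru)$.

(ii) *Gaussian singular values* (Davidson and Szarek (2001, Thm. II.13)). With probability at least $1-2e^{-u^2/2}$, the $\min(k,M)$ singular values of a $k\times M$ standard Gaussian matrix lie between $|\sqrt M-\sqrt k|-u$ and $\sqrt M+\sqrt k+u$.

**Lemma A.3.** *In the proof of Theorem 1, (3.3) holds with probability tending to one, with constants that do not depend on $c_*\le1$.*

**Proof.** The rows of $\Psi_0$ are independent, centered and bounded in norm. Let $\Gamma$ be their covariance matrix. The density of $U=Z_0^{\mathrm T}\beta^{(0)}$ is bounded above, and is bounded below on $[-1/2,1/2]$. The $\psi_l$ have disjoint supports in $(0,1/2)$. So $F=\sum_lx_l\psi_l$ satisfies $EF(U)^2\asymp\|x\|^2/M$. Comparison with an independent copy of $U$ gives $\operatorname{Var}F(U)\ge Pr(U<0)EF(U)^2$. Thus all eigenvalues of $\Gamma$ are of order $1/M$.

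Let $O$ be $O_j$, or $O_*$ with $j=J$. Put $a=(K_j/K)^{1/2}\ge1$, and apply (i) to
$$H=\begin{pmatrix}\mathrm{Id}&O\Psi_0\\(O\Psi_0)^{\mathrm T}&-\mathrm{Id}\end{pmatrix},$$
with one summand for each pixel. The columns of $O$ have norm at most $C2^{-j}$, so
$$R\le Ca(K/N)^{1/2},\qquad \sigma^2\le\max(\operatorname{tr}\Gamma,\,4qK_j\|\Gamma\|)\le Ca^2,\qquad \sigma_*^2\le C/K .$$
Take $u=3\log N$. By (2.1), the Hausdorff distance is at most $aN^{-c}$, except with probability $O(N^{-2})$.

The Gaussian counterpart of $O\Psi_0$ is $G\Gamma^{1/2}$, with $G$ standard Gaussian. Apply (ii) with $u=\sqrt M/4$. Since $\|H\|^2=1+\|O\Psi_0\|^2$, we obtain $\|O\Psi_0\|\le Ca$.

The matrix $O_*$ has $M/4$ rows, so in that case all singular values of $G\Gamma^{1/2}$ are at least $c$. The positive eigenvalues of $H$ are $(1+s^2)^{1/2}$, where $s$ runs over the $M/4$ singular values of $O_*\Psi_0$. The other eigenvalues are at most $-1$, and the same description holds for $H'$. Closeness of the spectra therefore bounds the least singular value of $O_*\Psi_0$ away from zero.

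Finally, the rows of $\Psi_1-\Psi_0$ are independent, centered and of norm at most $CM\Delta$. By (2.1),
$$E\|O(\Psi_1-\Psi_0)\|_F^2\le CK_jM^2\Delta^2\le Ca^2K^{2-2r}.$$
Since $r>1$ and $J=O(\log N)$, Markov's inequality shows that all these perturbations are $o(a)$ simultaneously, with probability tending to one. This extends both bounds to every $t\in[0,1]$. ∎

### A.2. Lemmas for Theorem 2

Fix $b\in\Theta$ and write $\Delta=\|b-\beta_0\|$, $U_i=Z_i^{\mathrm T}b$, and
$$\mu_h(b)=E\operatorname{Cov}\{h(Z_0),\rho(Z_0^{\mathrm T}\beta_0)\mid U_0,Z_\partial\}.$$
All constants below are uniform over $b$ and $\mathcal M_n$.

**Lemma A.4.** *If $d_0$ is large enough, then $c\Delta\le\max_h|\mu_h(b)|\le C\Delta$, where $h$ runs over the monomials of degree at most $d_0$.*

**Proof.** The case $\Delta=0$ is clear. Otherwise put $h^*(z)=\{\rho(z^{\mathrm T}\beta_0)-\rho(z^{\mathrm T}b)\}/\Delta$. As $\rho'$ is Hölder continuous, these functions are uniformly bounded and equicontinuous on $\mathbb B$. Also $\mu_h(b)=\Delta\,E\operatorname{Cov}(h,h^*\mid U_0,Z_\partial)$, which gives the upper bound.

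By A1, there is a ball in $\mathbb B$ of radius $c$ on which $|\rho'(z^{\mathrm T}\beta_0)|\ge1/(2L)$. The angle between $b$ and $\beta_0$ is at most $2\pi/3$, so some unit vector $w\perp b$ has $w^{\mathrm T}\beta_0\ge\Delta/2$. On that ball, $h^*$ is monotone in the direction $w$, with absolute slope at least $1/(4L)$. Functions of $z^{\mathrm T}b$ are constant in this direction. Since $f\ge1/L$,
$$E\operatorname{Var}(h^*\mid U_0,Z_\partial)\ge L^{-1}\inf_F\int_{\mathbb B}\{h^*(z)-F(z^{\mathrm T}b)\}^2dz\ge c .$$

By the Arzelà–Ascoli and Weierstrass theorems, a fixed finite set of polynomials approximates every $h^*$ to any prescribed uniform accuracy. For small enough accuracy, one of them has $\mu_h(b)\ge c\Delta/2$. Expanding it in monomials proves the lower bound. ∎

**Lemma A.5.** *With this $d_0$ and a small enough $\epsilon$, (3.4) holds for all large $n$.*

**Proof.** If $F_i=F(Z_i,Z_{i+\partial})$, the mixing condition in A2 gives
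$$\operatorname{Var}\sum_ic_iF_i\le4L\|F\|_\infty^2\sum_ic_i^2 . \tag{A.1}$$
The rows of $\Phi_j$ and $\Phi_j^\circ$ have zero sums, so
$$E\|\Phi_jF\|^2+E\|\Phi_j^\circ F\|^2\le CK_j\|F\|_\infty^2 . \tag{A.2}$$
Fix a monomial $h$ and write $P_j=P_j(b)$.

*Step 1: point process noise.* Let $c_j=P_j\Phi_j^\circ h$, $\phi_j=\sum_kc_{jk}\varphi_{jk}$ and $\phi=\sum_j2^{j\alpha}\phi_j$. Then $T_h(b)=X(\phi)/I_n$, and $\phi$ depends only on $Z$. For integers $a\ge0$, disjointness of supports gives
$$\int|\omega|^{2a}|\widehat\phi_j|^2d\omega\le C4^{-ja}\|c_j\|^2 .$$
Hölder's inequality extends this to real $a\ge0$. For $j\le l$, the Cauchy–Schwarz inequality then bounds $\int|\omega|^\alpha|\widehat\phi_j||\widehat\phi_l|$ by $C2^{-l\alpha}\|c_j\|\|c_l\|$. With (1.2) and (A.2),
$$E\operatorname{Var}\{T_h(b)\mid Z\}\le\frac C{I_n^2}\sum_{j\le l}2^{j\alpha}(K_jK_l)^{1/2}\le\frac C{I_n}. \tag{A.3}$$

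*Step 2: conditioning on the index.* Let $\mathcal F$ be generated by the $U_i$ with $i\in\mathcal C\cap W_n$ and the $Z_i$ at all other pixels. Each $P_j$ is $\mathcal F$-measurable. Given $\mathcal F$, the $Z_i$ with $i\in\mathcal C\cap W_n$ are independent, each with its conditional law given $(U_i,Z_{i+\partial})$.

Put $\bar h_i=E\{h(Z_i)\mid U_i,Z_{i+\partial}\}$ and $\widetilde h_i=h(Z_i)-\bar h_i$, and define $\widetilde\lambda_i$ likewise. Then $|\widetilde\lambda_i|\le C\Delta$. With $\vartheta=\arccos U_i$ and $z(y)=b\cos\vartheta+y\sin\vartheta$,
$$\bar h_i=\frac{\int h(z(y))f(z(y)\mid Z_{i+\partial})dy}{\int f(z(y)\mid Z_{i+\partial})dy},$$
where $y$ runs over the unit ball of $b^\perp$. This function of $(\vartheta,Z_{i+\partial})$ has bounded $C^\ell$ norm. As $\ell\ge d/2$, some $S'\in\mathcal S_j'$ approximates it uniformly within $CK_j^{-1/2}$.

Similarly, some $S\in\mathcal S_j$ approximates $\rho$ within $CK_j^{-r}$. Hence $R_i=\lambda_i-S(U_i)$ is bounded by $a_j=C(\Delta+K_j^{-r})$. Put $m_j=E(\Phi_jR\mid\mathcal F)$, so that $\Phi_jR=m_j+\Phi_j^\circ\widetilde\lambda$. By the definition of $P_j$,
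$$(\Phi_j^\circ h)^{\mathrm T}P_j\Phi_j\lambda=\{\Phi_j^\circ(\bar h-S')\}^{\mathrm T}P_j\Phi_jR+(\Phi_j^\circ\widetilde h)^{\mathrm T}P_jm_j+(\Phi_j^\circ\widetilde h)^{\mathrm T}P_j\Phi_j^\circ\widetilde\lambda . \tag{A.4}$$

*Step 3: the three terms.* By (A.2), the first term in (A.4) has mean absolute value at most $CK_j^{1/2}a_j$. Given $\mathcal F$, the second is centered with variance at most $C\|m_j\|^2$, so it obeys the same bound.

Write the third term as $x^{\mathrm T}P_jy$. Given $\mathcal F$, the pairs $(x_k,y_k)$ are independent and centered, with fourth moments at most $C$ and $C\Delta^4$, respectively. The conditional variance of $x^{\mathrm T}P_jy$ is therefore at most $C\Delta^2\|P_j\|_F^2\le C\Delta^2K_j$. Its conditional mean is $\sum_k(P_j)_{kk}u_k$, where
$$u_k=\sum_i(\Phi_j^\circ)_{ki}^2\operatorname{Cov}\{h(Z_i),\lambda_i\mid U_i,Z_{i+\partial}\},\qquad |u_k|\le C\Delta .$$
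For large $n$, the rank of $\mathrm{Id}-P_j$ is at most $C\epsilon K_j$. So this mean differs from $\sum_ku_k$ by at most $C_3\epsilon K_j\Delta$, where $C_3$ does not depend on $\epsilon$. The sum $\sum_ku_k$ has mean $\gamma_jK_j\mu_h(b)$ and, by (A.1), variance at most $C\Delta^2K_j$.

*Step 4: summing over scales.* Let $\bar\gamma=I_n^{-1}\sum_j2^{j\alpha}K_j\gamma_j$, which lies in $[4^{-j_0}/2,1]$. Steps 1–3 give
$$|T_h(b)-\bar\gamma\mu_h(b)|\le C_3\epsilon\Delta+e_h(b),$$
where $e_h(b)\ge0$ and
$$Ee_h(b)\le\frac C{I_n^{1/2}}+\frac C{I_n}\sum_j2^{j\alpha}K_j^{1/2}(\Delta+K_j^{-r})\le C\Big(\delta_n+\frac\Delta{K^{1/2}}+\frac{2^{J\alpha}K^{1/2-r}}{I_n}\Big).$$
By (2.1), the last term is at most $CK^{r+1/2}/I_n\le C\delta_n$. Choose $\epsilon$ so that $C_3\epsilon\le4^{-j_0}c/4$, with $c$ from Lemma A.4. Then (3.4) holds with $e(b)=\sum_he_h(b)$. ∎

## References

Alpert, B. K. (1993). A class of bases in $L^2$ for the sparse representation of integral operators. *SIAM Journal on Mathematical Analysis* **24**, 246–262.

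Besag, J. (1974). Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, B* **36**, 192–236.

Björklund, M. (2026). Randomized spectral inference for hyperuniformity. arXiv:2609.27961.

Brailovskaya, T. and van Handel, R. (2024). Universality and sharp matrix concentration inequalities. *Geometric and Functional Analysis* **34**, 1734–1838.

Bramble, J. H. and Hilbert, S. R. (1970). Estimation of linear functionals on Sobolev spaces with application to Fourier transforms and spline interpolation. *SIAM Journal on Numerical Analysis* **7**, 112–124.

Caron, E., Dedecker, J. and Michel, B. (2020). Gaussian linear model selection in a dependent context. arXiv:2005.01058.

Chenakkod, S., Dereziński, M., Dong, X. and Rudelson, M. (2024). Optimal embedding dimension for sparse subspace embeddings. In *Proceedings of the 56th ACM Symposium on Theory of Computing*.

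Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces, vol. I*, 317–366. North-Holland.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis* **50**, 30–40.

Fang, Y. and Loh, J. M. (2017). Single-index model for inhomogeneous spatial point processes. *Statistica Sinica* **27**, 555–574.

Gabrielli, A., Joyce, M. and Torquato, S. (2008). Tilings of space and superhomogeneous point processes. *Physical Review E* **77**, 031125.

Guan, Y., Jalilian, A. and Waagepetersen, R. (2015). Quasi-likelihood for spatial point processes. *Journal of the Royal Statistical Society, B* **77**, 677–697.

Haber, S. (1969). Stochastic quadrature formulas. *Mathematics of Computation* **23**, 751–764.

Kulik, R. and Lorek, P. (2011). Some results on random design regression with long memory errors and predictors. arXiv:1102.4372.

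Lachièze-Rey, R. (2025). Hyperuniform random measures, transport and rigidity. arXiv:2510.18392.

Lin, X., Park, B., Zahasky, C. and Kang, H. (2024). Semiparametric spatial point processes. arXiv:2410.04359.

Lotz, L. and Klatt, M. A. (2026). Persistence of asymptotic variance under transport: from hyperfluctuation to stealthy hyperuniformity. arXiv:2605.22803.

Mastrilli, G., Błaszczyszyn, B. and Lavancier, F. (2024). Estimating the hyperuniformity exponent of point processes. arXiv:2407.16797.

Robinson, P. M. and Hidalgo, F. J. (1997). Time series regression with long-range dependence. *The Annals of Statistics* **25**, 77–104.

Torquato, S. and Stillinger, F. H. (2003). Local density fluctuations, hyperuniformity, and order metrics. *Physical Review E* **68**, 041113.

Yara, A. and Terada, Y. (2026). Nonparametric intensity estimation for covariate-driven Poisson processes using deep learning. arXiv:2611.03552.
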